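# Basic moves in $2\times J\times K$ contingency tables: a direct proof of irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunea and Besag showed that any two $2\times J\times K$ contingency tables with the same two-way margins can be joined by $2\times2\times2$ moves, provided that each intermediate table may contain a single $-1$. They also showed that no negative entry is needed if all totals over the two layers are positive. Their argument rests on the irreducibility of the circuit moves of a bipartite graph and, for the second result, on Ryser's interchange theorem. This paper proves both results from first principles, using one construction that brings two tables closer together. For the first result, the construction starts at the negative entry; for the second, it starts in a row with the greatest number of deficient cells. Irreducibility of the corresponding Markov chain follows. Tables with more than two layers are not treated.

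## 1 Introduction

Exact tests for sparse contingency tables are often carried out by Markov chain Monte Carlo (MCMC), and one would like the chain to reach every table that shares the sufficient statistics of the data. We consider tables $x$ of counts $x_{ijk}$, with layers $i=1,2$, rows $j=1,\ldots,J$ and columns $k=1,\ldots,K$, where $J,K\ge2$. A subscript $+$ indicates a sum over that index.

Under the hypothesis of no three-way interaction, the cell probabilities factorize as $p_{ijk}=\theta_{ij}\phi_{ik}\psi_{jk}$. Let $x^{(1)}$ be the observed table, and let $S$ consist of the non-negative integer tables whose two-way margins $x_{ij+}$, $x_{i+k}$ and $x_{+jk}$ agree with those of $x^{(1)}$. Conditioning on these margins gives the reference distribution

$$\pi(x)\;\propto\;1\Big/\prod_{i,j,k}x_{ijk}!\,,\qquad x\in S. \tag{1.1}$$

Besag and Clifford [**1**] explain how a chain that maintains $\pi$ yields an exact $p$-value.

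The smallest changes that preserve the margins affect a $2\times2\times2$ subtable and are known as *basic moves*. Bunea and Besag [**2**] proved that these connect $S$ if one entry at a time is allowed to fall to $-1$, and that this allowance is unnecessary when every *layer total* $x^{(1)}_{+jk}$ is positive. Their proof has three stages:

1. Any two tables in $S$ are joined by moves corresponding to circuits in a bipartite graph. This is quoted from Diaconis and Sturmfels [**3**] and Sturmfels [**9**].
2. Each circuit move is written as an ordered sum of basic moves.
3. For positive layer totals, an auxiliary binary table is constructed, to which Ryser's theorem [**8**] is applied.

The proof given here replaces all three stages by a comparison of the two tables at three corners of a rectangle. It uses no circuits or auxiliary tables and quotes no connectivity theorem. Ryser's theorem is itself obtained as the case in which all layer totals equal one.

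Section 2 describes the construction and states the results. Section 3 discusses earlier work, including the sources of the ideas that we use. The proofs are collected in an appendix.

## 2 Basic moves and irreducibility for $I=2$

A *basic move* is a table $m$ whose first layer is $\left(\begin{smallmatrix}+1&-1\\-1&+1\end{smallmatrix}\right)$ on some two rows and two columns, taken in any order, and zero elsewhere, and whose second layer is the negative of its first. As in [**2**], $M_2$ denotes the set of basic moves. Thus $M_2=-M_2$, and adding a basic move changes no two-way margin.

Let $S'$ be the set of integer tables that have the two-way margins of $x^{(1)}$ and are non-negative apart from at most one entry equal to $-1$. Let $S''$ consist of the tables in $S'$ whose second layer is non-negative, so that $S\subseteq S''\subseteq S'$. A *path* is a sequence of tables in which successive differences belong to $M_2$. For two tables with the same margins, we use the distance

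$$d(x,y)=\sum_{j,k}|x_{1jk}-y_{1jk}|.$$

The layer totals agree, so this vanishes only if $x=y$.

**2.1 A move towards the target.** Let $x\ne y$ be integer tables with the same two-way margins. Call the cell $(j,k)$ *low* if $x_{1jk}<y_{1jk}$ and *high* if $x_{1jk}>y_{1jk}$. The two first layers have equal row sums and equal column sums, so a row or column contains a low cell if and only if it contains a high one. In particular, low cells exist, and we can make the following choices in turn:

1. any row $j$ that contains a low cell;
2. a high cell $(j,k')$ in that row, and then a low cell $(j',k')$ in column $k'$;
3. any low cell $(j,k)$ in row $j$.

No cell is both low and high, so $j'\ne j$ and $k\ne k'$. Let $m$ be the basic move with first layer

$$\begin{array}{c|ll} & k & k'\\ \hline j & +1\ \ (\text{low}) & -1\ \ (\text{high})\\ j' & -1 & +1\ \ (\text{low})\end{array} \tag{2.1}$$

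**Proposition 1** For $x$, $y$ and $m$ as above:

(a) $d(x+m,\,y)=d(x,\,y-m)\le d(x,y)-2$;

(b) $x$ exceeds $y$ at every entry lowered by adding $m$, except possibly $(1,j',k)$, and $y$ exceeds $x$ at every entry lowered by subtracting $m$, except possibly $(2,j',k)$.

Hence only the corner $(j',k)$ can create a new negative entry. The two connectivity results come from two ways of using the freedom in choices 1 and 3.

**2.2 Irreducibility for positive layer totals.** Here we take $j$ to be a row with the most low cells. We can then arrange that $(j',k)$ is not low, in which case the move can be made from at least one of the two ends.

**Proposition 2** Suppose that $x^{(1)}_{+jk}\ge1$ for all $j$ and $k$. Then any distinct $x,y\in S$ are joined by a path in $S$ of at most $\frac12d(x,y)-1$ moves.

**2.3 Irreducibility for arbitrary margins.** Here we take $(j,k)$ to be the position of the negative entry, whenever there is one. Each move then removes the old $-1$ and creates at most one new one.

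**Proposition 3** Whatever the margins, any distinct $x,y\in S$ are joined by a path in $S''$, and hence in $S'$, of at most $\frac12d(x,y)-1$ moves.

**Example.** Bunea and Besag give a table, due to Skilling, from which no basic move stays in $S$. Its first and second layers are the left and right arrays below. The target is the table with these layers exchanged. Starting at $(j,k)=(1,1)$ and continuing at $(j,k)=(3,1)$, the construction transforms the first layer as follows, while the second remains non-negative:

$$\begin{array}{rrr}0&1&0\\1&0&0\\0&0&1\end{array}\quad\longrightarrow\quad\begin{array}{rrr}1&0&0\\1&0&0\\-1&1&1\end{array}\quad\longrightarrow\quad\begin{array}{rrr}1&0&0\\0&0&1\\0&1&0\end{array}$$

Propositions 2 and 3 contain the identically numbered results of [**2**]. Proposition 1 of that paper, which says that each circuit move is a sum of basic moves, also follows. Indeed, if $m$ is the move for a circuit on $v$ rows and $v$ columns, then its negative and positive parts are non-negative tables with the same margins, at distance $2v$. Our Proposition 3 joins them by at most $v-1$ basic moves.

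**2.4 The Markov chain.** The algorithm of [**2**] can be described in terms of a random walk $R$ on $S'$. At each step, $R$ draws a move uniformly from $M_2$, makes it if the result lies in $S'$ and otherwise stays where it is. Given $x\in S$, run $R$ from $x$ until the first time $t\ge1$ at which it is in $S$, at $y$ say. Accept $y$ with probability $\min\{1,\pi(y)/\pi(x)\}$ and otherwise keep $x$. Write $P'$ for the resulting transition matrix.

**Proposition 4** Whatever the margins, the time $t$ is almost surely finite, and $P'$ is irreducible on $S$ and reversible with respect to $\pi$. The same holds with $S''$ in place of $S'$.

## 3 Discussion

The connectivity theorems and the algorithm are due to Bunea and Besag [**2**]; what is offered here is a simpler proof. When $y-x$ is a single circuit move, our path for Proposition 3 is essentially their decomposition, with rows and columns interchanged. The simplification is that a circuit never has to be found, because the position of the $-1$ is all that one step needs to pass to the next. The device of making the next move at the negative entry is familiar from the Latin square chain of Jacobson and Matthews [**6**].

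The closest precedent for our proof of Proposition 2 is in Hara and Takemura [**5**], which builds on the distance reduction method of Takemura and Aoki [**10**]. Their "weak crossing pattern" is the three-corner configuration (2.1), and their "strong crossing pattern" adds the condition that we impose on the fourth corner. Their Theorem 2.1 shows, for zero-one tables, that the strong pattern permits a move from one end or the other, and we use the same alternative. For two-way tables, they verify the pattern on circuits and appeal to the Graver basis. Here, a comparison of two rows supplies the pattern for an arbitrary pair of tables, and one inequality covers all positive layer totals. The comparison is an instance of the standard exchange argument for degree sequences, as in Hakimi [**4**], applied to the low cells. For binary tables, bounds on the number of moves of the kind given above are classical; see Walkup [**11**].

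Rapallo and Yoshida [**7**] obtain the connectivity in Proposition 2 in the language of two-way tables with positive upper bounds on the cells. From their theorem, Yoshida and Barnhill [**12**] deduce connectivity for arbitrary $2\times J\times K$ margins when any number of entries may equal $-1$. This is weaker than Proposition 3, which permits only one.

Finally, our argument depends on the fact that a deficit in one layer is an equal excess in the other. This fails for $I\ge3$, and we prove nothing about the extension to $I\times J\times K$ tables with positive margins that is conjectured in [**2**].

## Appendix

**Proof of Proposition 1**

At each of the three labelled cells in (2.1), adding $m$ reduces $|x_{1\cdot\cdot}-y_{1\cdot\cdot}|$ by one, and at the fourth it increases this by at most one. Since $(x+m)-y=x-(y-m)$, we have (a).

The layer totals agree, so $x$ exceeds $y$ in layer 2 at a low cell, and $y$ exceeds $x$ in layer 2 at a high cell. Apart from $(1,j',k)$, adding $m$ lowers only $(1,j,k')$, $(2,j,k)$ and $(2,j',k')$, where $x$ exceeds $y$. Apart from $(2,j',k)$, subtracting $m$ lowers only $(2,j,k')$, $(1,j,k)$ and $(1,j',k')$, where $y$ exceeds $x$. This is (b). $\square$

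**Proof of Proposition 2**

Let $x\neq y$ belong to $S$. Take $j$ to be a row with the most low cells, and choose $k'$ and $j'$ as in Section 2.1. In column $k'$, row $j'$ is low and row $j$ is not. Since row $j$ has at least as many low cells as row $j'$, there is a column $k$ in which row $j$ is low and row $j'$ is not. Use this $k$ to define $m$. Then

$$x_{1j'k}+y_{2j'k}\;\ge\;y_{1j'k}+y_{2j'k}\;\ge\;1,$$

so $x_{1j'k}\ge1$ or $y_{2j'k}\ge1$. By *Proposition 1*(b), $x+m\in S$ in the first case and $y-m\in S$ in the second. Replace $x$ by $x+m$, or $y$ by $y-m$, accordingly, and repeat. By *Proposition 1*(a), the two ends eventually meet, which gives a path in $S$.

Each step reduces the distance by at least 2. The last reduces it by 4, since the two ends then differ by a basic move. Thus, if there are $r$ steps, the initial distance is at least $2r+2$. $\square$

**Proof of Proposition 3**

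Fix $y\in S$ and let $x\in S''$ differ from $y$. If $x$ has a negative entry, take $(j,k)$ to be its cell, which is low because $y\ge0$. Otherwise take any low cell. Choose $k'$ and $j'$ as in Section 2.1 and add $m$ to $x$.

The negative entry, if there was one, rises to zero. By *Proposition 1*(b), no entry other than $(1,j',k)$ can become negative. That entry was non-negative, because $j'\ne j$, so it is now at least $-1$. Hence $x+m\in S''$. By *Proposition 1*(a), repeating the step leads to $y$, and the moves are counted as in the previous proof. $\square$

**Proof of Proposition 4**

The set $S'$ is finite, because its tables have a fixed total and entries bounded below. The transition matrix of $R$ is symmetric, because $M_2=-M_2$. Therefore every state of $R$ is recurrent, and $t$ is almost surely finite.

Let $q(x,y)$ be the probability that $y$ is proposed from $x$. This is the total probability of the trajectories of $R$ from $x$ to $y$ that have at least one step and no intermediate state in $S$. Reversing these trajectories shows that $q(x,y)=q(y,x)$. Thus, for $x\ne y$,

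$$\pi(x)P'(x,y)=q(x,y)\min\{\pi(x),\pi(y)\}$$

is symmetric in $x$ and $y$, which is reversibility.

Now join any two distinct tables in $S$ by the path in *Proposition 3*, and cut it at its visits to $S$. Each piece has positive probability of being proposed and, since $\pi>0$ on $S$, of being accepted. Hence $P'$ is irreducible. The argument is unchanged if $S'$ is replaced by $S''$. $\square$
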